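# Fighting Boredom with a Few Digits of the Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system that accounts for boredom must plan over the user's last $w$ recommendations, which gives $K^w$ states for $K$ actions. Warlop, Lazaric and Mary removed this number from the regret, but not from the planning problem. We show that the length of the memory is not a real obstacle. For every nonincreasing memory kernel and every $L$-Lipschitz reward, including rewards that couple different actions, some $\varepsilon$-optimal schedule depends on only $O\big((L/\varepsilon)\log^2(L/\varepsilon)\big)$ binary digits of the current time. The bound is independent of $K$ and $w$, and its dependence on $\varepsilon$ is optimal up to the logarithms. It yields a polynomial-time approximation scheme for planning. It also yields a learner that knows neither the kernel nor the reward and, for fixed $K$, $L$ and $\varepsilon$, explores for a time nearly linear in $w$. Finally, we solve the original harmonic model in the long-window limit. Its value is that of a martingale control problem, with closed forms for decreasing rewards and for two actions.

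## 1 Introduction

Suppose that a recommender system (RS) picks one movie genre each day, for a user whose rating depends on how much of each genre she has seen lately. Warlop, Lazaric and Mary [13] model this by giving weight $1/\tau$ to a movie seen $\tau\le w$ days ago, and letting the rating be a polynomial of the total weight of its genre. The dependence need not be decreasing: in their data, the ratings of dramas first rise and then fall. They argue that a good RS alternates its options at the right frequency, and their algorithm LinUCRL learns to do so with a regret that does not depend on the number of states.

This leaves three questions open. What does a good alternation look like? Can it be found without the value iteration over $K^w$ states that LinUCRL runs in each episode? Can it be learned when the weights are unknown? Shortening the window does not help, because as $w$ grows, any fixed number of lags carries a vanishing share of the harmonic weight.

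In this paper, we answer these questions up to an arbitrarily small additive error, for all nonincreasing weights. We first prove that a near-optimal schedule needs only a bounded number of digits of the clock, and that our bound is nearly tight (Sec. 3). We then derive planning and learning algorithms (Sec. 4). Finally, we identify the optimal value for long harmonic memories (Sec. 5). For two options, it is attained by a cycle whose length is a power $w^\beta$ of the window, with $\beta\in[0,1]$.

**Related Work.** When the reward depends only on the time since the last play, [7] give an approximation scheme for concave increasing rewards and [11] a $(1-1/e)$-approximation for increasing ones. In these models, exposures do not accumulate. Closer to our setting, [8] study exponential weights and linear rewards. They solve the case of identical arms, and otherwise use a lookahead whose length must grow with the memory. Similarly, [3] optimize over blocks longer than the window. For linear fatigue and slow exponential discounting of the past, [1] show that stationary strategies are asymptotically optimal, which is analogous to Cor. 5(a). Regret bounds for flat windows are given in [9]. Unknown weights are considered in [10], where the general problem is intractable and repeated exposure to one action is assumed to be optimal. We assume instead that the weights are nonincreasing and the reward is Lipschitz.

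Our main theorem has the form of a junta theorem [5], although its hypothesis and proof are different. Monotone kernels can be approximated in $\ell_1$ by $O(\varepsilon^{-1}\log w)$ steps [2], and we remove the dependence on $w$ by working in operator norm. The comparison of moving averages with dyadic martingales in Prop. 8 follows the method of [6]. Optimizing a function of the time average of a martingale is familiar from model-independent pricing of Asian options [4, 12].

## 2 Problem Formulation

There are $K\ge2$ actions. We write $e_a$ for the basis vectors of $\mathbb R^K$, $\mathcal P_K$ for the probability simplex, and $\|\cdot\|$ for the Euclidean norm, in which $\mathcal P_K$ has diameter $\sqrt2$. A *schedule* is a sequence of actions $(a_t)$, identified with $x_t=e_{a_t}$. A *kernel* is a sequence $g(1)\ge\dots\ge g(w)\ge0$ with sum one. The *recency* at time $t$ is
$$z_t=(g*x)_t=\sum_{\tau=1}^w g(\tau)\,x_{t-\tau}\in\mathcal P_K .$$
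The expected reward is $r(a_t,z_t)\in[0,1]$, where, for some $L\ge1$,
$$|r(a,z)-r(a,z')|\le L\|z-z'\|\qquad\text{for all }a\in[K]\text{ and }z,z'\in\mathcal P_K .$$
The reward is *separable* if $r(a,z)=f_a(z(a))$, that is, if each action is affected only by its own recency.

The model of [13] has the *harmonic kernel* $g(\tau)=1/(\tau H_w)$, where $H_w=\sum_{\tau\le w}1/\tau$, and separable rewards given by polynomials of degree $d$. Once rewards are rescaled so that every $f_a$ maps $[0,1]$ into $[0,1]$, Markov's polynomial inequality gives $|f_a'|\le d^2$. We may thus take $L=d^2$ for every $w$.

The last $w$ actions form the state of a finite deterministic Markov decision process. The optimal long-run average reward $\eta^*$ over all policies is therefore attained by a periodic schedule. We write $\eta(x)$ for the average reward of a periodic schedule, and call $x$ *$\varepsilon$-optimal* if $\eta(x)\ge\eta^*-\varepsilon$. A learner starts from an arbitrary history and observes rewards with conditionally zero-mean, $1$-sub-Gaussian noise. Its regret is
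$$\Delta(T)=T\eta^*-\sum_{t=1}^T r(a_t,z_t).$$

Let $u_\ell$ be the uniform kernel on $\{1,\dots,\ell\}$. With $g(w+1)=0$, every kernel is a mixture
$$g=\sum_{\ell=1}^w\mu_\ell u_\ell,\qquad \mu_\ell=\ell\big(g(\ell)-g(\ell+1)\big),\tag{1}$$
where $\mu$ is a probability distribution over window lengths. Throughout, $C$ denotes an absolute constant.

## 3 Near-Optimal Schedules Read Few Digits

Digit $j\ge0$ of the time $t$ is $\lfloor t/2^j\rfloor\bmod 2$. A schedule *reads* a finite set $S$ of digits if $a_t$ is a function of the digits of $t$ in $S$. Such a schedule is a table with $2^{|S|}$ entries, even though its period may exceed $w$.

Fix $\varepsilon\in(0,1/2]$. Let $k\ge2$ and then $s$ be the smallest integers such that
$$\frac{14+2\ln k}{k}\le\frac{\varepsilon}{4L},\qquad 5(k+1)2^{-s/2}\le\frac{\varepsilon}{4L},\tag{2}$$
and set $J=k(2s+1)$. For integers $n_1,\dots,n_k\ge0$, define
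$$S(n_1,\dots,n_k)=\{j\ge0:\ |j-n_i|\le s\text{ for some }i\}.$$

**Theorem 1.** *Let $g$ be any kernel. Let $\ell_i$ be the smallest $\ell$ with $\mu([1,\ell])\ge i/k$, and let $n_i=\lfloor\log_2\ell_i\rfloor$, for $i=1,\dots,k$. For every $K$ and every $L$-Lipschitz reward, some $\varepsilon$-optimal schedule reads $S(n_1,\dots,n_k)$. This set has at most*
$$J=O\Big(\frac L\varepsilon\log^2\frac L\varepsilon\Big)$$
*digits.*

The kernel determines which digits are read, and the reward determines the table. Neither $w$ nor $K$ affects the size of the table. For the harmonic kernel, the digits lie around the time scales $w^{1/k},w^{2/k},\dots,w$.

The proof (App. A) has two steps. We first replace $g$ by an average of $k$ flat windows. This can change the recency substantially at a given time, but for every schedule it changes little on average. We then remove, by random resampling, the digits that are far from all $k$ window lengths.

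One might hope that a fixed number of digits always suffices. The harmonic kernel rules this out.

**Theorem 2.** *For every $m\ge2$, there is a reward with $K=2m$ and $L=1$ such that the following holds for the harmonic kernel and all sufficiently large $w$. Every schedule that reads at most $m/2-1$ digits satisfies $\eta(x)<\eta^*-1/(4000m)$.*

Thus, for $L=1$, the worst-case number of digits lies between $\Omega(1/\varepsilon)$ and $O(\varepsilon^{-1}\log^2(1/\varepsilon))$. The reward in Thm. 2 is not separable. It forces $m$ pairs of actions to alternate at $m$ different time scales (App. D).

## 4 Planning and Learning with an Unknown Memory

**The Learning Algorithm.** Let $\mathcal L$ be the list of all schedules that read $S(n_1,\dots,n_k)$ for some integers $0\le n_i\le\log_2w$. Its size is
$$M\le(1+\log_2w)^k\,K^{2^J},$$
and all its periods divide $P=2^{\lfloor\log_2w\rfloor+s+1}\le2^{s+1}w$. By Thm. 1, this one list contains an $\varepsilon$-optimal schedule for *every* kernel with window at most $w$ and *every* $L$-Lipschitz reward. It is then enough to test its members, without estimating a model.

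---
**Algorithm 1** The ClockTest algorithm.

**Init:** Given $K,w,L,\varepsilon,T$, let $N$ be the smallest multiple of $P$ with $N\ge8\varepsilon^{-2}\ln(2MT)$.

1. For each $x\in\mathcal L$, play $x$ for $w+N$ steps and record the average of the last $N$ observed rewards.
2. Play the schedule with the largest recorded average.

Stop as soon as $T$ steps have been played.

---

**Theoretical Analysis.** We obtain the following guarantees (App. B).

**Theorem 3.**

*(a) Given $g$ and an evaluation oracle for $r$, an $\varepsilon$-optimal schedule can be computed in $2^sK^{2^J}\mathrm{poly}(K,w)$ operations. For separable rewards, $2^{O(J2^J)}\mathrm{poly}(K,w)$ operations suffice.*

*(b) Without knowing $g$ or $r$, ClockTest satisfies*
$$\mathbb E\,\Delta(T)\le2\varepsilon T+(M+1)(w+N)+1 .$$
*For fixed $L$ and $\varepsilon$, this is $2\varepsilon T+\mathrm{poly}(K,\log w)\,(w+\log T)$.*

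For the model of [13], part (a) replaces $K^w$ by a fixed polynomial in $K$ and $w$, multiplied by a factor that depends only on $d$ and $\varepsilon$. In part (b), the learner needs only upper bounds on the window and on the Lipschitz constant. By comparison, testing all cycles of length $w/\varepsilon$ would involve $K^{w/\varepsilon}$ candidates.

Part (b) also gives sublinear regret against the exact optimum. Fix $K$ and $L$, and take $\varepsilon=(\ln\ln T)^{-1/2}$. Then $M$ and $2^s$ are $T^{o(1)}$. Hence the expected regret is $o(T)$, uniformly over all kernels with $w\le T^{0.99}$, and the running time is polynomial in $T$.

## 5 The Long-Window Limit

Let $\nu_j=\mu([2^j,2^{j+1}))$ be the weight of the $j$-th time scale, and let $\kappa\le1$ be an upper bound on $\max_j\nu_j$. For the harmonic kernel, $\mu_\ell=1/((\ell+1)H_w)$ for $\ell<w$ and $\mu_w=1/H_w$, so we may take $\kappa=\min(1,2/H_w)$. When $\kappa$ is small, no single scale matters and the value has a limit.

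A *revelation scheme* consists of a random action $A$ on a finite probability space and an increasing, right-continuous family of $\sigma$-fields $(\mathcal F_v)_{0\le v<1}$. Define
$$m_v=\mathbb E[e_A\mid\mathcal F_v],\qquad Z=\int_0^1m_v\,dv,\qquad V=\sup_{\text{schemes}}\mathbb E\,r(A,Z).\tag{3}$$
For the harmonic kernel, $A$ stands for the action at a random time, and $m_v$ for the action frequencies in the surrounding block of length $w^{1-v}$.

**Theorem 4.** *For every kernel and every $L$-Lipschitz reward,*
$$V-CL\kappa\log(2K/\kappa)\ \le\ \eta^*\ \le\ V+CL\kappa .$$
*In particular, for the harmonic kernel, $\eta^*=V+O\big(L\log(K\log w)/\log w\big)$ as $w\to\infty$.*

The value $V$ depends on the reward alone, so all kernels with $\kappa\to0$ share the same limit. It is explicit in the two cases that motivate [13], pure boredom and *A/B* testing (App. C).

**Corollary 5.** *Let the reward be separable.*

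*(a) If every $f_a$ is nonincreasing, then*
$$V=\max_{p\in\mathcal P_K}\sum_ap_af_a(p_a).$$

*(b) If $K=2$, then for arbitrary $L$-Lipschitz $f_1,f_2$,*
$$V=\max_{p,\beta\in[0,1]}\Big\{p\,f_1\big(\beta+(1-\beta)p\big)+(1-p)\,f_2\big(\beta+(1-\beta)(1-p)\big)\Big\}.\tag{4}$$
*For the harmonic kernel and a maximizer $(p,\beta)$, there is an $O(L\log\log w/\log w)$-optimal cycle of length $w^{\beta+o(1)}$. It plays action 1 for the first $p+o(1)$ fraction of the cycle and action 2 for the rest.*

Under pure boredom, the limit problem is therefore only a choice of frequencies. When interest first rises and then falls, the time scale matters too. For instance, take $f_1(y)=f_2(y)=1-(y-3/4)^2$. The unique maximizer of Eq. 4 is $p=\beta=1/2$, so the RS should switch options roughly every $\sqrt w$ steps.

## 6 Conclusion

We showed that, under any nonincreasing memory, near-optimal recommendation needs only a bounded number of time scales. This removes the exponential dependence on the window from both planning and model-free learning, and it covers interactions between actions. We also identified the long-window limit of the harmonic model.

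The guarantees are additive, the general algorithms are doubly exponential in $L/\varepsilon$, and our error bound for the limit decays only logarithmically in $w$. It remains open whether a singly exponential scheme exists, and whether separable rewards need fewer digits than Thm. 2 requires in general.

## A Proof of Theorem 1

Let $g'=\frac1k\sum_{i=1}^k u_{\ell_i}$, and let $\eta'$ denote the average reward under this kernel. A *$j$-block* is an interval $[b2^j,(b+1)2^j)$ with $b\in\mathbb Z$. We need two propositions.

**Proposition 6.** *Every periodic schedule satisfies $|\eta(x)-\eta'(x)|\le L(14+2\ln k)/k$.*

*Proof.* Write $\hat g(\theta)=\sum_\tau g(\tau)e^{-\mathrm i\theta\tau}$. Since $\|x_t\|=1$, Parseval's identity over one period bounds the root mean square of $\|(g*x)_t-(g'*x)_t\|$ by $\sup_\theta|\hat g(\theta)-\hat g'(\theta)|$. It suffices to bound this supremum by $(14+2\ln k)/k$.

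The difference vanishes at $\theta=0$. Fix $0<|\theta|\le\pi$ and let $\phi(\ell)=\hat u_\ell(\theta)$. Then
$$|\phi(\ell)|\le\frac{\pi}{\ell|\theta|},\qquad|\phi(\ell+1)-\phi(\ell)|=\frac{|e^{-\mathrm i\theta(\ell+1)}-\phi(\ell)|}{\ell+1}\le\min\Big(|\theta|,\frac2\ell\Big).$$
Let $\psi(\ell)=\phi\big(\min(\ell,\lceil k/|\theta|\rceil)\big)$. The first bound gives $|\phi-\psi|\le2\pi/k$. By the second, the total variation of $\psi$ is at most
$$\int_0^{k/|\theta|}\min(|\theta|,2/y)\,dy=2+2\ln(k/2)\le1+2\ln k .$$
The distribution functions of $\mu$ and $\mu'=\frac1k\sum_i\delta_{\ell_i}$ differ by at most $1/k$. Using Eq. 1 and summation by parts,
$$|\hat g(\theta)-\hat g'(\theta)|=\Big|\int\phi\,d(\mu-\mu')\Big|\le\frac{4\pi}k+\frac{1+2\ln k}k\le\frac{14+2\ln k}{k}.\qquad\square$$

**Proposition 7.** *Let $x$ have period $2^n>w$, and let $0\le\alpha<\beta\le n$. Suppose that each $\ell_i$ is either at most $2^{\alpha-s}$ (short) or at least $2^{\beta+s}$ (long). In each $\beta$-block of one period, independently choose a uniformly random $\alpha$-block and fill the whole $\beta$-block with copies of it. The resulting schedule $x'$, of period $2^n$, satisfies*
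$$\mathbb E\,\eta'(x')\ge\eta'(x)-5L2^{-s/2}.$$

*Proof.* Let $t$ be uniform over one period and let $t'$ be the position copied to $t$. Then $x'_t=x_{t'}$, and $t'$ is also uniform. By the Lipschitz property, it suffices to prove, for each $\ell=\ell_i$, that
$$\mathbb E\,\|(u_\ell*x')_t-(u_\ell*x)_{t'}\|\le5\cdot2^{-s/2}.\tag{5}$$

If $\ell$ is short, the two averages coincide unless $t\bmod2^\alpha<\ell$. This has probability at most $2^{-s}$, and Eq. 5 follows.

If $\ell$ is long, fix $t$ and put $B=2^\beta$ and $h=\lfloor\ell/B\rfloor-1$. The times $t$ and $t'$ lie in the same $\beta$-block, and both windows contain the $h$ preceding $\beta$-blocks. On each of these blocks, the sum of $x'$ minus the sum of $x$ has mean zero and norm at most $\sqrt2B$. These $h$ vectors are independent, because the blocks are distinct modulo $2^n$. Their sum therefore has expected norm at most $\sqrt{2h}\,B$.

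Each window contains $\ell-hB<2B$ further positions. The left side of Eq. 5 is thus at most
$$\sqrt{2B/\ell}+2\sqrt2\,B/\ell\le5\cdot2^{-s/2}.\qquad\square$$

*Proof of Thm. 1.* Choose $n$ with $2^n\ge4w/\varepsilon$. An optimal periodic schedule has a segment of length $2^n$ with average reward at least $\eta^*$. Repeating this segment changes at most $w$ rewards per period, so it gives a schedule $x$ with $\eta(x)\ge\eta^*-\varepsilon/4$.

Let $S=S(n_1,\dots,n_k)$. The set $\{0,\dots,n-1\}\setminus S$ consists of at most $k+1$ maximal runs $[\alpha,\beta)$. For each run and each $i$, either $\alpha\ge n_i+s+1$ or $n_i\ge\beta+s$. Since $2^{n_i}\le\ell_i<2^{n_i+1}$, every $\ell_i$ is short or long.

Apply Prop. 7 to the runs from the lowest to the highest, each time keeping an outcome at least as good as the expectation. Each step removes the dependence on the digits in its run. It copies whole $\alpha$-blocks, so it does not restore the dependence on lower digits that were already removed. The final schedule therefore reads $S$.

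By Eq. 2, these steps decrease $\eta'$ by at most $\varepsilon/4$ in total. By Prop. 6, passing from $\eta$ to $\eta'$ and back costs at most $\varepsilon/2$. The total loss is at most $\varepsilon$. Finally, $|S|\le J$, and Eq. 2 gives $k=O((L/\varepsilon)\log(L/\varepsilon))$ and $s=O(\log(L/\varepsilon))$. $\square$

## B Proof of Theorem 3

(a) Compute $S$ from Eq. 1 and enumerate the at most $K^{2^J}$ tables. Each is evaluated by simulating one period, whose length is at most $P$.

For separable rewards, enumerate instead the $2^{O(J2^J)}$ partitions of the table entries into at most $K$ classes. Distinct classes are to receive distinct actions. The recency of each class is determined by the partition, so the contribution of assigning an action to a class does not depend on the other assignments. The best assignment is thus a maximum-weight matching of classes into actions. The factor $2^s$ is absorbed because $s\le J$.

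(b) After $w$ steps of playing $x$, the recency is that of the periodic schedule $x$. Since $P$ divides $N$, the recorded average equals $\eta(x)$ plus the average of $N$ noise terms. It deviates from $\eta(x)$ by more than $\varepsilon/2$ with probability at most $2e^{-N\varepsilon^2/8}\le1/(MT)$. By Thm. 1 and a union bound, the selected schedule is $2\varepsilon$-optimal with probability at least $1-1/T$.

Exploration costs at most $M(w+N)$. The last change of schedule and the final incomplete period cost at most $w+P\le w+N$. The failure event costs at most $1$ in expectation, and the remaining steps cost at most $2\varepsilon T$. $\square$

## C Proof of Theorem 4 and Corollary 5

We work on $\mathbb Z/2^n\mathbb Z$, with the uniform measure and $2^n\ge2w$. Let $E_j$ be the operator that averages over $j$-blocks, and define
$$Q=\sum_j\nu_jE_j .$$

**Proposition 8.** *Every schedule of period $2^n$ satisfies $\big(\mathbb E\|g*x-Qx\|^2\big)^{1/2}\le C\kappa$.*

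*Proof.* Let $U_\ell$ denote convolution with $u_\ell$, and let $R_j=\sum_{2^j\le\ell<2^{j+1}}\mu_\ell(U_\ell-E_j)$. Working coordinatewise, it suffices to bound the norm of $\sum_jR_j$ on scalar functions by $C\kappa$.

The operators $D_i=E_i-E_{i+1}$, for $0\le i<n$, are mutually orthogonal projections with sum $I-E_n$. Moreover, $R_jE_n=E_nR_j=0$. For $f=D_if$ and $2^j\le\ell<2^{j+1}$, we claim that
$$\|(U_\ell-E_j)f\|_2\le4\cdot2^{-|i-j|/2}\|f\|_2 .$$

- If $i=j$, this holds because both operators are contractions.
- If $i>j$, then $f$ is constant on $i$-blocks and $E_jf=f$. The function $U_\ell f-f$ vanishes except on the first $\ell$ positions of each $i$-block, where its absolute value is at most $|f(t)-f(t-2^i)|$. Its squared norm is thus at most $4\ell2^{-i}\|f\|_2^2$.
- If $i<j$, then $f$ sums to zero on $(i+1)$-blocks and $E_jf=0$. Only the incomplete blocks at the two ends of the window contribute to $U_\ell f$, and they lie within $2^{i+1}$ positions of these ends. The triangle inequality gives $\|U_\ell f\|_2\le2^{i+2}\ell^{-1}\|f\|_2$.

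The same argument applies to the adjoint of $U_\ell$, which is a forward average. Hence $R_jD_i$ and $D_iR_j$ both have norm at most $4\kappa2^{-|i-j|/2}$. Taking a geometric mean,
$$\|D_{i'}R_jD_i\|\le4\kappa\,2^{-|i-j|/4}\,2^{-|i'-j|/4}.$$
For any functions $f$ and $h$, the Cauchy–Schwarz and Young inequalities now give
$$\Big|\Big\langle\sum_jR_jf,h\Big\rangle\Big|\le4\kappa\sum_j\Big(\sum_i2^{-|i-j|/4}\|D_if\|_2\Big)\Big(\sum_{i}2^{-|i-j|/4}\|D_{i}h\|_2\Big)\le C\kappa\|f\|_2\|h\|_2 .\qquad\square$$

We use two further observations.

*Schedules are schemes.* Take $t$ uniform and $A=a_t$, and reveal digit $j$ of $t$ at time $v_j=\sum_{i>j}\nu_i$. Then $m_v=E_jx$ on an interval of length $\nu_j$, so $Z=Qx$.

*Moving revelations.* In any scheme, $Z=\mathbb Ee_A+\sum_i(1-v_i)d_i$, where $d_i$ is the martingale increment due to the revelation at time $v_i$. The increments are orthogonal and $\sum_i\mathbb E\|d_i\|^2\le1$. Moving each revelation by at most $h$, without reversing their order, therefore changes $Z$ by at most $h$ in $L^2$.

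*Proof of Thm. 4.* The first observation and Prop. 8 give $\eta(x)\le V+CL\kappa$ for every schedule of period $2^n$. As in App. A, such schedules approach $\eta^*$ as $n\to\infty$. This proves the upper bound.

For the lower bound, let $b=\lceil\log_2(K/\kappa^2)\rceil$. We may assume $b\kappa\le1$, since the claim is otherwise trivial. Let $q=\lfloor1/(b\kappa)\rfloor$, so that $1/q\le2b\kappa$.

Take any scheme. Postpone each revelation to a multiple of $1/q$ by rounding its time up, at a cost of at most $L/q$. Then condition on the best atom of $\mathcal F_0$. The result is a tree of depth $q$. Its nodes at depth $i<q$ are the atoms of $\mathcal F_{i/q}$, and its leaves also specify $A$. Label each node with the conditional mean of $e_A$. The payoff of a path is $r(A,Z)$, where $Z$ is the average of the labels at depths $0,\dots,q-1$.

We next reduce the branching. At a node, the distributions over its children that reproduce its label form a polytope, defined by nonnegativity and $K$ linear equations. The conditional expected payoff is linear on this polytope, so it has a maximizer supported on at most $K$ children. Applying this from the leaves upward keeps the labels and does not decrease the value.

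Now round all transition probabilities to multiples of $2^{-b}$. Starting from any node, this changes the law of the path by at most $qK2^{-b}\le\kappa$ in total variation. The new conditional means are therefore within $\sqrt2\kappa$ of the labels, and the value changes by at most $(1+\sqrt2L)\kappa$.

The times $v_j$ start at $0$, end at $1-\nu_0\ge1-\kappa$, and have gaps of at most $\kappa$. Each interval $[(i-1)/q,i/q)$ thus contains at least $b$ of them. Use $b$ of the corresponding digits of $t$ to make the $i$-th transition in the tree, and let $a_t$ be the action at the leaf reached. Postponing these digits to time $i/q$ recovers the rounded tree, and changes $Z=Qx$ by at most $1/q$ in $L^2$.

By Prop. 8, $\eta(x)$ is at least the value of the original scheme minus $2L/q+CL\kappa$. Taking the supremum over schemes proves the lower bound. $\square$

**Proposition 9.** *In any scheme, fix an action $a$ and write $Y=\mathbb 1\{A=a\}$ and $X=Z(a)$. For every nondecreasing $\varphi$,*
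$$\mathbb E[(Y-X)\varphi(X)]\ge0 .$$

*Proof.* Since $X$ takes finitely many values, we may assume that $\varphi$ is continuously differentiable. Let $y_v=m_v(a)$, and set
$$B_v=\frac1v\int_0^vy_{v'}\,dv',\qquad W_v=v(y_v-B_v)\,\varphi(B_v).$$
We have $W_v=0$ near $v=0$. Between revelations, $v(y_v-B_v)$ is constant and $B_v'=(y_v-B_v)/v$, so
$$W_v'=(y_v-B_v)^2\varphi'(B_v)\ge0.$$
At a revelation, $B_v$ is already known and the jump of $y_v$ has conditional mean zero, so $\mathbb EW_v$ does not jump. Hence $0\le\lim_{v\uparrow1}\mathbb EW_v=\mathbb E[(Y-X)\varphi(X)]$. $\square$

*Proof of Cor. 5.* (a) Apply Prop. 9 with $\varphi=-f_a$ and sum over $a$. This gives
$$\mathbb E\,r(A,Z)\le\mathbb E\sum_aZ(a)f_a(Z(a))\le\max_{p\in\mathcal P_K}\sum_ap_af_a(p_a).$$
The bound is attained by drawing $A$ from a maximizer and revealing nothing.

(b) Draw $A=1$ with probability $p$ and reveal $A$ at time $1-\beta$. This scheme attains the expression in Eq. 4.

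Conversely, take any scheme and let $Y,X$ refer to action 1. Let $\lambda_1$ and $\lambda_2$ be the laws of $X$ weighted by $Y(1-X)$ and by $(1-Y)X$, respectively. The two weights differ by $Y-X$. By Prop. 9, the measures have equal mass and $\lambda_1$ stochastically dominates $\lambda_2$. Their quantile coupling $\lambda$ is therefore supported on pairs $(y,y')$ with $1>y\ge y'>0$, and
$$\mathbb E\,r(A,Z)=\mathbb P(Y=X=1)f_1(1)+\mathbb P(Y=X=0)f_2(1)+\int\Big(\frac{f_1(y)}{1-y}+\frac{f_2(1-y')}{y'}\Big)d\lambda .$$
This identity also holds for $f_1=f_2=1$. Hence $\mathbb E\,r(A,Z)$ is a convex combination of $f_1(1)$, $f_2(1)$, and terms
$$p f_1(y)+(1-p)f_2(1-y'),\qquad p=\frac{y'}{1-y+y'} .$$
With $\beta=y-y'$, we have $y=\beta+(1-\beta)p$ and $1-y'=\beta+(1-\beta)(1-p)$. The first two values correspond to $p=1$ and $p=0$. This proves Eq. 4.

For the last claim, let $b=\lceil\log_2H_w\rceil$ and $j_0=\lfloor\beta\log_2w\rfloor$. Round $p$ to a multiple of $2^{-b}$ and use a cycle of length $2^{j_0+b}$. Its action is determined by the digits $j_0,\dots,j_0+b-1$.

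For the harmonic kernel, $v_j=(H_w-H_{2^{j+1}}+1)/H_w$ if $2^{j+1}\le w$, and $v_j=0$ otherwise. These digits are therefore all revealed at times $1-\beta+O(b/H_w)$. Moving them to $1-\beta$ and applying Prop. 8 gives $\eta(x)\ge V-O(Lb/H_w)$. The upper bound of Thm. 4 completes the proof. $\square$

## D Proof of Theorem 2

The actions are $(i,+)$ and $(i,-)$, for $i=1,\dots,m$. Let $\beta_i=i/(4m)$. Consider the scheme that draws $A$ uniformly, reveals its pair $i$ at time $1/2$, and reveals its sign at time $1-\beta_i$. Here $Z$ is a function $\gamma(A)\in\mathcal P_K$ of the action. Define
$$r(a,z)=1-\|z-\gamma(a)\|/\sqrt2 .$$
Then $V=1$, so $\eta^*\to1$ as $w\to\infty$ by Thm. 4.

Let $x$ read a set $S$ with $|S|+1\le m/2$. Choose $n$ larger than all elements of $S$, with $2^n\ge2w$. Put $\zeta_t=(Qx)_t-\gamma(a_t)$ and $\delta=\mathbb E\|\zeta\|$. By Prop. 8, $\eta(x)\le1-\delta/\sqrt2+C\kappa$. Since $\kappa\to0$ and $2208\sqrt2<4000$, it suffices to prove that
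$$\delta\ge\frac1{2208\,m}.$$
We may assume $\delta\le1/(6m)$.

*The spectrum of $Q$.* The operator $E_j$ averages out the digits below $j$. The parity function of a nonempty set of digits with smallest element $j$ is therefore an eigenfunction of $Q$, with eigenvalue $\sum_{i\le j}\nu_i$. Constants have eigenvalue $1$. This has two consequences:

- On functions of the digits in $S$, the operator $Q$ has at most $|S|+1$ distinct eigenvalues.
- For $0\le\theta<1$, the spectral projection $\Pi_\theta$ onto the eigenvalues larger than $\theta$ is one of the conditional expectations $E_j$.

Let $y_i=x(i,+)+x(i,-)$ and $\sigma_i=x(i,+)-x(i,-)$, viewed as functions of time. The corresponding sums and differences of the coordinates of $\zeta$ are
$$\zeta_i^+=\Big(Q-\frac12\Big)y_i-\frac1{2m},\qquad\zeta_i^-=(Q-\beta_i)\sigma_i .$$
They satisfy $\|\zeta^\pm\|\le\sqrt2\|\zeta\|$ and $|\zeta_i^-|\le2$.

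*Every pair is used.* Since $Q$ preserves means, taking the expectation of $\zeta_i^+$ gives
$$\mathbb Ey_i\ge\frac1m-2\sqrt2\,\delta\ge\frac1{2m}.\tag{6}$$

*The pair changes only at coarse scales.* Let $\xi=y-\Pi_{1/4}y$, so that $\|\xi\|\le\sqrt2$ pointwise. Its coordinates have mean zero and involve only eigenvalues at most $1/4$. Hence
$$\tfrac14\mathbb E\|\xi\|^2\le-\mathbb E\langle\xi,\zeta^+\rangle\le2\delta .$$
An indicator $y_i$ and a conditional expectation $\Pi$ satisfy $\mathbb E|y_i-\Pi y_i|=2\mathbb E(y_i-\Pi y_i)^2$. As $\beta_i\le1/4$, the range of $\Pi_{\beta_i}$ contains that of $\Pi_{1/4}$. Therefore
$$\sum_i\mathbb E|y_i-\Pi_{\beta_i}y_i|\le2\,\mathbb E\|\xi\|^2\le16\delta .\tag{7}$$

*Each pair needs its own scale.* Let $c_i$ be the distance from $\beta_i$ to the eigenvalues of $Q$ on functions of the digits in $S$. Let $\psi_i=(2\Pi_{\beta_i}-I)\sigma_i$. Since $\sigma_i^2=y_i$,
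$$\mathbb E[\zeta_i^-\psi_i]=\langle|Q-\beta_i|\sigma_i,\sigma_i\rangle\ge c_i\,\mathbb Ey_i .$$
Moreover,
$$|\psi_i|\le2\Pi_{\beta_i}y_i+y_i\le3y_i+2|y_i-\Pi_{\beta_i}y_i|.$$
Exactly one $y_i$ equals $1$ at each time. Summing over $i$ and using Eq. 7,
$$\sum_ic_i\,\mathbb Ey_i\le3\sqrt2\,\delta+64\delta\le69\delta .$$

The $\beta_i$ are $1/(4m)$ apart, so each eigenvalue is at distance less than $1/(8m)$ from at most one of them. There are at most $m/2$ eigenvalues, and so at least $m/2$ indices have $c_i\ge1/(8m)$. Together with Eq. 6, this gives
$$69\delta\ge\frac m2\cdot\frac1{8m}\cdot\frac1{2m}=\frac1{32m},$$
which is the required bound. $\square$
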